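\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainthm}{Main theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UK}{\mathsf{U}_K^1}
\newcommand{\AM}{\mathsf{AM}}

\title{A Short Proof of the Regret Bound for\\ Dynamically Changing Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online learning with adversarial labels when the features follow an unknown process that uses at most $K$ distinct conditional distributions in $T$ rounds. For classes of VC-dimension $d$, Wu, Grama and Szpankowski proved the regret bound $O(\sqrt{KdT\log T})$ under the condition $K^3d=O(T^{1-\epsilon}/\log T)$, along with a nearly matching lower bound. We give a short proof that needs no condition on $K$. The predictor is a single run of exponential weights, and the analysis consists of one martingale inequality and a count of rounds. The same argument improves their bound for bounded mixable losses to $O(Kd\log^2T)$. A fourth moment computation gives the lower bound on the whole range $Kd\le T$.
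\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider regret minimization against a class $\cH\subset\{0,1\}^{\cX}$ when the features are random but their law changes over time. Nature fixes a distribution $\pmb{\nu}^T$ on $\cX^T$, hidden from the predictor, and draws $X^T=(X_1,\ldots,X_T)$ from it. In round $t$ the predictor sees $X_t$ and outputs $\hat y_t=\phi_t(X^t,y^{t-1})\in[0,1]$. It then learns the label $y_t\in\{0,1\}$ and pays $\ell(\hat y_t,y_t)$. For a class $\mathsf P$ of processes, the \emph{expected worst case} regret is
\[
\tilde r_T(\cH,\mathsf P)=\inf_{\phi^T}\sup_{\pmb{\nu}^T\in\mathsf P}\E\left[\sup_{y^T}\left(\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\cH}\sum_{t=1}^T\ell(h(X_t),y_t)\right)\right],
\]
where the infimum is over deterministic rules. In particular, the labels may depend on future features.

\paragraph{Dynamic changing processes:}
Write $\nu_t$ for the conditional law of $X_t$ given $X^{t-1}$. Following \citet{wgs}, let $\UK$ be the class of processes with
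\[
|\{\nu_1,\ldots,\nu_T\}|\le K\qquad\text{almost surely}.
\]
Both the $K$ distributions and the order in which they are used may depend on the sample path, and the number of switches among them is unlimited.

\subsection{Results and Techniques}

We reprove the main theorem of \citet{wgs} in a stronger form. Table~\ref{tab} compares the statements.

\begin{mainthm}[Theorem~\ref{thm:main}]
For a bounded convex loss and a class of VC-dimension $d$, we have $\tilde r_T(\cH,\UK)=O(\sqrt{KdT\log T})$ for every $K$. If $Kd\le T$, some class of VC-dimension $d$ has regret $\Omega(\sqrt{KdT})$ under absolute loss.
\end{mainthm}

The original proof uses an algorithm that monitors its own approximation error and restarts when the error is large. The work lies in bounding the number of restarts. The process is extended and split into $K$ conditionally i.i.d.\ sequences, and a permutation bound is proved for each. A further lemma shows that the restart times charged to one sequence grow geometrically. Two pigeonhole steps then charge the restarts to the sequences. One of them loses a factor $K$, which causes the condition on $K^3d$.

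Our starting point is that the restart times need not be detected, since there are few enough to \emph{guess}. Restart whenever some distribution is used for the $n$th time. This happens at most $K$ times. The restart times, together with the labels of the comparator on the past at each restart, can therefore be specified in $T^{O(Kd)}$ ways. We make each specification an expert. The correct expert may err on the first $n$ uses of each distribution, and afterwards it errs at a rate of about $d\log T/n$. Balancing $Kn$ against $Td\log T/n$ gives the theorem.

\paragraph{Summary of main contributions.}
The claim about the error rate is the only probabilistic step of the upper bound. We derive it from one product inequality (Lemma~\ref{lem:product}) that holds for \emph{every} process, so that $K$ enters only through counting. The adaptive epochs, the splitting into i.i.d.\ sequences, the growth lemma and the pigeonhole steps all disappear. So does the condition on $K$, as \citet{wgs} expected it should. The only outside results needed for the main theorem are Sauer's lemma and the regret bound for finitely many experts. The argument also covers the original algorithm (Corollary~\ref{cor:epoch}) and mixable losses (Corollary~\ref{cor:mix}); the latter previously required a separate perturbation analysis.

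\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\caption{Bounds on $\tilde r_T(\cH,\UK)$, with $\Delta=\log(d\log(KT))$.}
\label{tab}
\begin{tabular}{l|c|c}
\hline
 & \citet{wgs} & This paper\\
\hline
Bounded convex loss & $O(\epsilon^{-1}\sqrt{KdT\log T})$ & $32\sqrt{KdT\log_2(T+1)}$\\
 & if $K^3d=O(T^{1-\epsilon}/\log T)$ & for all $K,d,T$\\
\hline
Absolute loss, lower bound & $\sqrt{KdT/64}$ & $\sqrt{KdT/32}$\\
 & if $8Kd\log(2Kd)\le T$ & if $Kd\le T$\\
\hline
Bounded mixable loss & $O(\Delta Kd\log^3T)$ & $O(Kd\log^2T)$\\
\hline
Logarithmic loss & $O(\Delta Kd\log^3T)$ & $O(Kd\log^3T)$\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

\citet{lm} treated i.i.d.\ features ($K=1$) by running exponential weights over one representative for each labeling of the past sample. \citet{wgs} introduced $\UK$, and theirs is the only earlier proof of the theorem that we know. We keep their agreed-mismatch number and their hard instance for the lower bound.

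Later work has mostly addressed processes that are smooth with respect to an unknown but fixed measure \citep{brs,blanchard,cy,vbrs}. The closest in outline is that of \citet{cy}. They aggregate experts that follow a consistent hypothesis and are corrected at prescribed times. Their analysis shows, as ours does, that sets missed by the sample are light and that light sets are rarely hit. \citet{ws} construct sequential covers of size $T^{O(d)}$ for exchangeable features. Neither assumption covers $\UK$. For example, let $X_1,X_2$ be independent and uniform on $[0,1]$, and let $X_t=X_1$ for $t\ge3$. This process lies in $\mathsf U_2^1$, but it is neither exchangeable nor smooth with respect to any fixed measure.

Our tools have well-known ancestors. Experts indexed by guessed times appear in \citet{hw} and \citet{bps}. Lemma~\ref{lem:product} uses the ghost sample of \citet{vc} in the sequential form of \citet{rst}. Confining an adaptive process to a pool drawn in advance is the idea behind the coupling of \citet{hrs}, which \citet{brs} combine with symmetrization for smooth data. The product in the lemma is the capital process of testing by betting; see \citet{wr}. Our contribution is to combine these tools with restarts tied to the $n$th use of each distribution.

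\section{Preliminaries}
\label{sec:prelim}

Throughout, $\cH$ has VC-dimension $d\ge1$. (If $d=0$, the predictor can follow the only hypothesis.) We take $\cX$ to be a standard Borel space. As usual, suprema over $\cH$ and choices of representatives from $\cH$ are assumed measurable, which is no restriction for countable classes. We use two textbook facts.

\paragraph{Sauer's lemma \citep{sauer}:} On any $s$ points, $\cH$ induces at most $(s+1)^d$ labelings.

\paragraph{Finitely many experts \citep[Theorem 2.2]{cbl}:} Let $\ell$ take values in $[0,1]$ and be convex in its first argument. For any finite set $\cG$ of experts, the deterministic Exponential Weighted Average (EWA) algorithm with rate $\sqrt{8\ln|\cG|/T}$ has regret at most $\sqrt{(T/2)\ln|\cG|}$ against the best expert, on every sequence of advice and labels.

\paragraph{Remark on notations:}
Intervals $[a,b]$ of rounds consist of integers, and $[T]=[1,T]$. Asymptotic statements assume $T\ge2$. We put
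\[
c=(4d+3)\log_2(T+1),\qquad \cD=\big\{\{\x:h(\x)\ne h'(\x)\}:h,h'\in\cH\big\}.
\]
The \emph{agreed-mismatch} number of an interval is
\[
\AM(a,b)=\max\left\{\sum_{t=a}^b1_D(X_t):D\in\cD,\ X_1,\ldots,X_{a-1}\notin D\right\}.
\]
It is the largest number of disagreements in $[a,b]$ between two hypotheses that agree before round $a$.

\section{Main results}

Section~\ref{sec:am} bounds the agreed-mismatch number of an arbitrary process. Section~\ref{sec:convex} turns this into the regret bound for $\UK$, and Section~\ref{sec:mix} treats mixable losses.

\subsection{Mismatches under an arbitrary process}
\label{sec:am}

\begin{lemma}
\label{lem:product}
Let $X^T$ be any process and fix $a\in[T]$. For $t\in[a,T]$, let $\lambda_t$ be a function of $X^{t-1}$ with $|\lambda_t|\le1$ that vanishes unless $\nu_t\in\{\nu_1,\ldots,\nu_a\}$. Then
\[
\E\left[\sup_{D\in\cD}\ \prod_{t=a}^T\Big(1+\lambda_t\big(1_D(X_t)-\nu_t(D)\big)\Big)\right]\le(T+1)^{4d}.
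\]
\end{lemma}

\begin{proof}
Condition throughout on $X^{a-1}$, which fixes the set $\mathcal M=\{\nu_1,\ldots,\nu_a\}$. Draw a \emph{pool} of independent points, containing two points with law $\mu$ for each $(t,\mu)\in[a,T]\times\mathcal M$. Now generate the rest of the process, along with ghost points $X_t'$. If $\nu_t\in\mathcal M$, take the two points indexed by $(t,\nu_t)$ and let a fresh fair coin decide which is $X_t$ and which is $X'_t$. Otherwise draw both points afresh from $\nu_t$.

Given the pairs $(X_i,X_i')$ with $i<t$, the pair $(X_t,X'_t)$ has law $\nu_t\otimes\nu_t$, and $\nu_t$ depends only on $X^{t-1}$. Hence $X^T$ has the correct law, and given $X^T$ the ghosts are independent with laws $\nu_t$. The product in the statement therefore equals $\E[Q_D\mid X^T]$, where
\[
Q_D=\prod_{t=a}^T\Big(1+\lambda_t\big(1_D(X_t)-1_D(X'_t)\big)\Big)\ge0.
\]
So it is enough to bound $\E\sup_DQ_D$.

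Condition on the pool. Given the earlier rounds, either $\lambda_t=0$ or the coin of round $t$ gives $1_D(X_t)-1_D(X'_t)$ a uniformly random sign. Each factor thus has conditional mean one, and $\E[Q_D\mid\text{pool}]=1$ for every $D$. Moreover, $Q_D$ depends on $D$ only through its trace on the pool. The pool has at most $2a(T-a+1)<(T+1)^2$ points, so Sauer's lemma, applied to both hypotheses defining $D$, leaves at most $(T+1)^{4d}$ traces. Bound the supremum by the sum over these traces.
\end{proof}

We use the lemma with $\lambda_t=-1$ to show that missed sets are light, and with $\lambda_t=1/2$ to show that light sets are rarely hit. The first use is a version of the $\epsilon$-net theorem of \citet{hw87}. Let
\[
n_a(t)=|\{i<a:\nu_i=\nu_t\}|
\]
be the number of times the distribution of round $t$ was used before round $a$. We read $c/0$ as $\infty$.

\begin{proposition}
\label{prop:am}
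For any process, with probability at least $1-1/T$, all intervals $[a,b]\subset[T]$ satisfy
\begin{equation}
\label{eq:am}
\AM(a,b)\le 2c+2\sum_{t=a}^b\min\left\{1,\frac{c}{n_a(t)}\right\}.
\end{equation}
\end{proposition}

\begin{proof}
For each interval $[a,b]$, apply Lemma~\ref{lem:product} with the two choices
\[
\text{(i)}\ \ \lambda_t=-1\{t\le b,\ \nu_t=\nu_a\},\qquad
\text{(ii)}\ \ \lambda_t=\tfrac12\cdot1\{t\le b,\ n_a(t)\ge1\}.
\]
This gives $T(T+1)$ suprema. By Markov's inequality and a union bound, with probability at least $1-1/T$ none exceeds $(T+1)^{4d+3}=2^c$. Assume this event. Fix $[a,b]$ and a set $D\in\cD$ that contains none of $X_1,\ldots,X_{a-1}$. Let $J=\{t\in[a,b]:n_a(t)\ge1\}$.

For $t\in J$, use (i) on the interval from the first use of $\nu_t$ to round $a-1$. It gives $(1+\nu_t(D))^{n_a(t)}\le2^c$. Since $1+p\ge2^p$ for $0\le p\le1$, we obtain
\[
\nu_t(D)\le\min\{1,c/n_a(t)\}.
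\]
Next use (ii) on $[a,b]$. For $z\in\{0,1\}$ and $0\le p\le 1$ we have $1+\frac{z-p}2\ge(1+\frac z2)(1-\frac p2)\ge2^{z/2-p}$. Taking logarithms gives
\[
\sum_{t\in J}1_D(X_t)\le2c+2\sum_{t\in J}\nu_t(D).
\]
Combine the two displays. Each round of $[a,b]\setminus J$ adds at most $1$ to the left side of \eqref{eq:am} and exactly $2$ to the right side.
\end{proof}

\subsection{Convex losses under $\UK$}
\label{sec:convex}

\paragraph{Experts that guess the restarts:}
For each $a\in[T]$ and each sequence $\x^{a-1}$, fix a list of $T^d$ hypotheses that realizes every labeling of $\x^{a-1}$ by $\cH$. Repetitions are allowed, and the list exists by Sauer's lemma. An expert in $\cG_m$ is a sequence of pairs
\[
(a_1,i_1),\ldots,(a_m,i_m)\in[T]\times[T^d],\qquad 1=a_1\le\cdots\le a_m.
\]
In round $t$ it finds the last $j$ with $a_j\le t$, takes the $i_j$th hypothesis on the list for $X^{a_j-1}$, and predicts the value of this hypothesis at $X_t$. The set $\cG_m$ is fixed before the game, its advice in round $t$ depends only on $X^t$, and
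\[
\ln|\cG_m|\le m(d+1)\ln T\le mc.
\]

Let $M_m=M_m(X^T)$ be the least number such that every $h\in\cH$ differs from some expert of $\cG_m$ in at most $M_m$ rounds. For \emph{any} partition of $[T]$ into at most $m$ intervals $[a_j,b_j]$, even one chosen with knowledge of the process and of $X^T$,
\begin{equation}
\label{eq:partition}
M_m\le\sum_j\AM(a_j,b_j).
\end{equation}
Indeed, given $h$, let $i_j$ point to a hypothesis that agrees with $h$ on $X^{a_j-1}$. If there are fewer than $m$ intervals, repeat the last pair.

\begin{theorem}
\label{thm:main}
Let $\ell$ take values in $[0,1]$ and be convex in its first argument, and let $\cH$ have VC-dimension $d$. For all $K,T\ge1$, EWA over $\cG_{K+1}$ achieves
\[
\tilde r_T(\cH,\UK)\le32\sqrt{KdT\log_2(T+1)}.
\]
Conversely, for each $d\ge1$ there is a class $\cH_d$ of VC-dimension $d$ such that, under absolute loss,
\[
\tilde r_T(\cH_d,\UK)\ge\sqrt{KdT/32}\qquad\text{whenever }Kd\le T.
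\]
The class $\cH_1$ consists of the threshold functions on $[0,1]$.
\end{theorem}

\begin{proof}[Sketch of Proof]
Cut $[T]$ after the $n$th use of each distribution. Summing \eqref{eq:am} over the pieces gives $M_{K+1}=O(cK+Kn+cT/n)$, and we take $n\approx\sqrt{cT/K}$. For the lower bound, random labels drive $d$ binary searches of depth $K$. Appendix~\ref{app:main} contains the complete proof.
\end{proof}

\begin{remark}
Knowledge of $K$ is unnecessary. Every process lies in $\mathsf U_T^1$, so a second EWA over the predictors for $K=1,\ldots,T$ adapts to $K$ at an additive cost of $\sqrt{(T/2)\ln T}$. We make no claim of computational efficiency, and the gap of $\sqrt{\log T}$ between the two bounds remains.
\end{remark}

The theorem of \citet{wgs} also names a predictor that attains the bound. The same count handles that predictor; see Appendix~\ref{app:cor}.

\begin{corollary}
\label{cor:epoch}
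For losses as in Theorem~\ref{thm:main}, the adaptive epoch-EWA algorithm of \citet{wgs} with threshold $N=\sqrt{dT\ln T/K}$ has expected worst case regret $O(\sqrt{KdT\log T})$ over $\UK$, for every $K$.
\end{corollary}

\subsection{Improved bounds for mixable losses}
\label{sec:mix}

Under a mixable loss we can afford more experts, so we restart whenever the number of uses of a distribution reaches a power of two. The computation is in Appendix~\ref{app:cor}.

\begin{corollary}
\label{cor:mix}
If $\ell$ is $\eta$-mixable with values in $[0,1]$, then $\tilde r_T(\cH,\UK)=O((1+1/\eta)Kd\log^2T)$. Under logarithmic loss, $\tilde r_T(\cH,\UK)=O(Kd\log^3T)$.
\end{corollary}

\begin{thebibliography}{99}

\bibitem[Ben-David et~al.(2009)]{bps}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Blanchard(2025)]{blanchard}
M.~Blanchard. Agnostic smoothed online learning. In \emph{STOC}, 2025. arXiv:2410.05124.

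\bibitem[Block et~al.(2024)]{brs}
A.~Block, A.~Rakhlin, and A.~Shetty. On the performance of empirical risk minimization with smoothed data. In \emph{COLT}, 2024.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Chen and Yu(2026)]{cy}
X.~Chen and Y.~Yu. Agnostic smoothed online regression with adversarial responses. arXiv:2609.32478, 2026.

\bibitem[Haghtalab et~al.(2021)]{hrs}
N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. In \emph{FOCS}, 2021. arXiv:2102.08446.

\bibitem[Haussler and Welzl(1987)]{hw87}
D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2:127--151, 1987.

\bibitem[Herbster and Warmuth(1998)]{hw}
M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32:151--178, 1998.

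\bibitem[Lazaric and Munos(2009)]{lm}
A.~Lazaric and R.~Munos. Hybrid stochastic-adversarial on-line learning. In \emph{COLT}, 2009.

\bibitem[Rakhlin et~al.(2011)]{rst}
A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: Stochastic, constrained, and smoothed adversaries. In \emph{NIPS}, 2011.

\bibitem[Sauer(1972)]{sauer}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16:264--280, 1971.

\bibitem[Voitovych et~al.(2026)]{vbrs}
S.~Voitovych, A.~Block, A.~Rakhlin, and A.~Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.

\bibitem[Waudby-Smith and Ramdas(2024)]{wr}
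I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86:1--27, 2024.

\bibitem[Wu et~al.(2023)]{wgs}
C.~Wu, A.~Grama, and W.~Szpankowski. Online learning in dynamically changing environments. In \emph{COLT}, PMLR 195:325--358, 2023. arXiv:2302.00103.

\bibitem[Wu and Szpankowski(2026)]{ws}
C.~Wu and W.~Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d.\ features. arXiv:2611.00788, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Define the \emph{age} of round $t$ to be $|\{i\le t:\nu_i=\nu_t\}|$. For a process in $\UK$, almost surely each age occurs at most $K$ times. The upper bounds use no other property of $\UK$.

\begin{proof}[Proof of Theorem~\ref{thm:main} (Upper Bound)]
Let $R=\sqrt{cKT}$. If $cK>T$, the regret is at most $T<R$. So assume $cK\le T$, which gives $cK\le R$. Put $n=\lceil\sqrt{cT/K}\rceil\le2\sqrt{cT/K}$.

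Call an interval $[a,b]$ \emph{stable} if none of the rounds $a,\ldots,b-1$ has age exactly $n$. If a round $t$ of a stable interval has age greater than $n$, then the $n$th use of $\nu_t$ came before round $a$, so $n_a(t)\ge n$. At most $Kn$ rounds in all have age at most $n$. On the event of Proposition~\ref{prop:am}, any $m$ disjoint stable intervals therefore satisfy
\begin{equation}
\label{eq:stable}
\sum_{j=1}^m\AM(a_j,b_j)\le2cm+2Kn+\frac{2cT}{n}\le2cm+6R.
\end{equation}

Cutting after every round of age $n$ partitions $[T]$ into at most $K+1\le 2K$ stable intervals. By \eqref{eq:partition} and \eqref{eq:stable}, $M_{K+1}\le10R$ with probability at least $1-1/T$. Since $M_{K+1}\le T$ always, $\E M_{K+1}\le10R+1$.

For every label sequence, the best expert loses at most $M_{K+1}$ more than the best hypothesis, and EWA loses at most $\sqrt{(T/2)(K+1)c}\le R$ more than the best expert. Neither bound depends on the labels. As $c\le7d\log_2(T+1)$, we conclude that
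\[
\tilde r_T(\cH,\UK)\le11R+1\le12R\le32\sqrt{KdT\log_2(T+1)}.\qedhere
\]
\end{proof}

The instance below is that of \citet{wgs}. One moment computation replaces their Chernoff bound, union bound and Khinchine inequality, and it removes the logarithm from their condition on $Kd$.

\begin{proof}[Proof of Theorem~\ref{thm:main} (Lower Bound)]
On $\cX=[0,1]\times[d]$, let $\cH_d$ consist of the functions $h_\theta(x,i)=1\{x\ge\theta_i\}$ for $\theta\in[0,1]^d$. This class shatters $\{1/2\}\times[d]$ and shatters no two points with the same index $i$, so its VC-dimension is $d$.

Split $[T]$ into $K$ consecutive blocks, each of length at least $\lfloor T/K\rfloor\ge\max\{d,T/(2K)\}$. Draw indices $I_t\in[d]$ and labels $Y_t\in\{0,1\}$, all uniform and independent. For each $i\in[d]$ keep a real interval $(u_i,w_i]$, initially $(0,1]$, and let $z_i$ be its current midpoint. In round $t$ present $X_t=(z_{I_t},I_t)$. At the end of block $k$, compute
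\[
S_{k,i}=\sum_{t\in\text{block }k}(2Y_t-1)\,1\{I_t=i\},
\]
and replace the $i$th interval by $(u_i,z_i]$ if $S_{k,i}\ge0$ and by $(z_i,w_i]$ otherwise.

Choose each $\theta_i$ in the final $i$th interval. Then $h_\theta$ predicts a majority label for every block and index, so its loss is $T/2-\frac12\sum_{k,i}|S_{k,i}|$. Every predictor has expected loss $T/2$, because $Y_t$ is independent of $(X^t,Y^{t-1})$. For each fixed value of $Y^T$, the midpoints used in a block are determined by the features of earlier blocks. The conditional law of $X^T$ given $Y^T$ thus lies in $\UK$, and averaging over $Y^T$ yields
\[
\tilde r_T(\cH_d,\UK)\ge\frac12\sum_{k,i}\E|S_{k,i}|.
\]

For a block of length $L$, the variable $S=S_{k,i}$ is a sum of $L$ independent symmetric terms whose second and fourth moments equal $1/d$. With $v=L/d\ge1$, we get $\E S^2=v$ and $\E S^4\le v+3v^2\le4v^2$. H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt v/2$. Since $v\ge T/(2Kd)$,
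\[
\tilde r_T(\cH_d,\UK)\ge\frac{Kd}{4}\sqrt{\frac{T}{2Kd}}=\sqrt{\frac{KdT}{32}}.\qedhere
\]
\end{proof}

\section{Proof of Corollaries~\ref{cor:epoch} and~\ref{cor:mix}}
\label{app:cor}

In the algorithm of \citet{wgs}, an epoch that starts in round $a$ runs a fresh EWA over one representative for each labeling of $X^{a-1}$. The epoch ends as soon as some hypothesis has disagreed with its representative in more than $N$ of its rounds. As in their analysis, EWA here means the horizon-free version. With $q$ experts, its regret after $L$ rounds is at most $\sqrt{2L\ln q}+\sqrt{(\ln q)/8}$ \citep[Theorem 2.3]{cbl}.

\begin{proof}[Proof of Corollary~\ref{cor:epoch}]
Keep $R$ and $n$ from Appendix~\ref{app:main}, and note that $N=\Theta(R/K)$. If $N<4c$, then $T=O(cK)$ and the trivial bound $T$ is $O(R)$. Otherwise $cK\le T$, so \eqref{eq:stable} holds with probability at least $1-1/T$. The complementary event adds at most $1$ to the expected regret.

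Set aside the last epoch and the at most $K$ epochs that contain a round of age $n$. Each of the remaining $m$ epochs is stable and has agreed-mismatch number greater than $N$. By \eqref{eq:stable}, $mN\le2cm+6R$, so $m\le12R/N=O(K)$. An epoch of length $L$ contributes at most $O(\sqrt{cL})+N+1$ to the regret, whatever the labels. Summing over the $O(K)$ epochs with the Cauchy--Schwarz inequality gives $O(R)$.
\end{proof}

For an $\eta$-mixable loss, the Aggregating Algorithm has regret at most $\eta^{-1}\ln|\cG|$ against a finite expert set $\cG$ on every sequence, and logarithmic loss is $1$-mixable \citep[Chapter 3]{cbl}.

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Cut $[T]$ after every round whose age is one of $1,2,4,\ldots$. This gives at most $m=1+K(1+\lfloor\log_2T\rfloor)$ intervals. Let $t$ be a round of age $r$ in one of these intervals $[a,b]$. If $r\ge2$, there is a power of two that is at least $r/2$ and less than $r$, so $n_a(t)\ge r/2$. Hence $\min\{1,c/n_a(t)\}\le2c/r$, and this also holds for $r=1$. By \eqref{eq:am} and \eqref{eq:partition},
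\[
\E M_m\le2cm+4cK\sum_{r=1}^T\frac1r+1=O(Kd\log^2T).
\]
Also $\ln|\cG_m|\le mc=O(Kd\log^2T)$. For a loss with values in $[0,1]$, the Aggregating Algorithm over $\cG_m$ has regret at most $\eta^{-1}\ln|\cG_m|+M_m$ against $\cH$. This proves the first claim.

For logarithmic loss, replace the advice $0$ and $1$ by $1/(T+1)$ and $T/(T+1)$. An expert now loses at most $1/T$ more than $h$ in a round where they originally agreed, and it loses at most $\ln(T+1)$ in any round. The regret is therefore at most $\ln|\cG_m|+1+M_m\ln(T+1)$, whose expectation is $O(Kd\log^3T)$.
\end{proof}

\end{document}
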